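# The Newton–Anderson method can converge to points that are not solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Newton iterates for a $C^1$ system converge, their limit is a solution. This paper shows that Anderson acceleration destroys this property. At depth one, the failure occurs on a nonempty $C^4$-open set of maps from the unit disc to the plane. For these maps, from every initial iterate outside a concentric disc of prescribed small radius, Newton's method converges to the unique solution, while Newton–Anderson converges like $1/k$ to a point that is not a solution. No failure that is stable in this sense exists for scalar equations. For every depth $m$, a polynomial system in $m+2$ unknowns is also constructed on which the iterates converge linearly to non-solutions from an open set of initial iterates. In these examples, which are not claimed to be stable under perturbation, all weights are positive and the direction cosine safeguard is never activated. All results concern the undamped method in the Euclidean norm.

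*Keywords:* Anderson acceleration, Newton iteration, false convergence, domain of convergence. *MSC:* 65B05, 65H10.

## 1. Introduction

This paper examines how far the results of Pollock and Schwartz [1] on the Newton–Anderson method extend when the Jacobian may be singular away from the solution. In [1], superlinear convergence at depth one is derived from two hypotheses. The Jacobian is Lipschitz and uniformly invertible on the whole space, and the direction cosine between consecutive Newton steps stays below a constant less than one. The second hypothesis suggested a safeguard: take a plain Newton step whenever the cosine exceeds $0.942$. Anti-parallel steps are accepted, since they keep the optimization coefficient bounded. Experiments in [1] on small degenerate systems also showed a domain of convergence much like that of Newton's method.

Later work has studied the order of convergence at nondegenerate solutions [3] and established local convergence of safeguarded variants at degenerate ones [4, 5, 6]. For general fixed-point maps, Anderson acceleration is known to fail by cycling or diverging. Mai and Johansson [7] found an attracting four-cycle at depth one; see also [8]. Quartz, Liu and De Sterck [9] determined the sharp contraction constant for global convergence at depth one, and constructed divergent examples at every greater depth.

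The failure studied here is different. A point $\bar x$ is called a *false limit* if the iterates converge to it and $f(\bar x)\ne0$. The closest precedents are Powell's example [11] and the analysis of Byrd, Marazzi and Nocedal [12], in which a line search drives Newton's method to a singular point that is not a solution. Anderson acceleration with unbounded depth can also stagnate at a wrong solution of a linear problem [10]. At finite depth and with bounded weights, however, a continuous fixed-point map has no false limits. The examples below use the poles of the Newton map, and involve no line search.

There are three main results.

- At depth one in the plane, false limits persist under every small $C^4$ perturbation of suitable problems (Theorem 6). They can attract all but an arbitrarily small part of a disc, from all of whose remaining points Newton's method succeeds (Theorem 7).
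- For scalar equations at depth one, false convergence never occurs on an open set of problems and initial iterates (Theorem 2). Dimension two is therefore the smallest possible.
- At every depth, certain polynomial systems have false limits from an open set of initial iterates, with positive weights and negative direction cosines at every step (Theorem 10).

These results do not contradict the theory in [1]. They show that its cosine hypothesis cannot make up for the loss of its invertibility hypothesis, even in identifying the limit of a convergent sequence.

The methods are specified next. Write $w(x)=-f'(x)^{-1}f(x)$ for the Newton step and $\|\cdot\|$ for the Euclidean norm.

**Algorithm 1** (Newton's method). Choose $x_0$. For $k\ge0$, set $x_{k+1}=x_k+w(x_k)$.

**Algorithm 2** (Newton–Anderson($m$) [1, 2]). Choose $x_0$. For $k\ge 0$, let $j$ range over the *window* $\max\{0,k-m\}\le j\le k$. Choose weights $\alpha_j$ with sum one that minimize the norm of $\bar w_k=\sum_j\alpha_jw(x_j)$. Set
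$$x_{k+1}=\sum_j\alpha_j\bigl(x_j+w(x_j)\bigr)=\sum_j\alpha_jx_j+\bar w_k .$$

This is an equivalent form [13] of Algorithm 3 in [1], without damping. A run is *well defined* if each $f'(x_k)$ is invertible and the steps in each window are affinely independent. The weights are then unique, depend smoothly on the steps, and are unchanged when all steps are multiplied by one nonzero number. Any finite part of such a run depends continuously on $x_0$ and on $f\in C^1$. Both algorithms commute with rigid motions and dilations of the unknowns.

For $m=1$, the weight of $x_{k-1}$ is denoted by $\gamma_k$, and
$$\gamma_k=\frac{(w(x_k),\,w(x_k)-w(x_{k-1}))}{\|w(x_k)-w(x_{k-1})\|^2}.$$
The update is
$$x_{k+1}-x_k=\bar w_k-\gamma_k(x_k-x_{k-1}),\qquad \bar w_k=(1-\gamma_k)w(x_k)+\gamma_kw(x_{k-1}). \tag{1}$$

### 1.1. Convergence theory

The first lemma collects conditions that exclude false limits. The inequality in part (c) is the one enforced by the $\gamma$-safeguard of Dallas and Pollock [4].

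**Lemma 1** (Limits that are solutions). *Let $f$ be $C^1$ and $x_k\to\bar x$. Then $f(\bar x)=0$ in each of the following cases.*

*(a) The sequence is generated by Algorithm 1.*

*(b) It is generated by Algorithm 2, the weights are bounded, and $f'(\bar x)$ is invertible.*

*(c) It satisfies (1) with any coefficients for which $|\gamma_k|\,\|w(x_{k-1})\|\le r|1-\gamma_k|\,\|w(x_k)\|$, where $0\le r<1$ is fixed.*

**Proof.** In (a), $f(x_k)=-f'(x_k)(x_{k+1}-x_k)\to0$. In (b), $\bar w_k=\sum_j\alpha_j(x_{k+1}-x_j)\to0$, and also $\bar w_k\to w(\bar x)$.

In (c), suppose $f(\bar x)\neq0$. Since $f=-f'w$, there is $c>0$ with $\|w(x_k)\|\ge c$ for large $k$. Put $M_k=\max\{|\gamma_k|,|1-\gamma_k|\}\ge\frac12$. The hypothesis gives $\|\bar w_k\|\ge(1-r)cM_k$. By (1),
$$\|x_{k+1}-x_k\|\ge M_k\bigl((1-r)c-\|x_k-x_{k-1}\|\bigr),$$
which contradicts convergence. ∎

For scalar equations, Newton–Anderson(1) is the secant method applied to $w$; its local behavior at a root is studied in [14]. Near a simple pole of $w$ it behaves like the Fibonacci recurrence, whose instability gives the next result.

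**Theorem 2** (No stable false limits in one dimension). *Let $I$ be a compact interval. Consider the pairs $(f,x_0)\in C^4(I)\times I$ for which Newton–Anderson(1) is well defined, stays in $I$, and has a false limit. This set has empty interior.*

**Proof.** Suppose it contains a nonempty open set $\mathcal O$. For each integer $i\ge1$, the relatively closed sets
$$E_{i,N}=\{(f,x_0)\in\mathcal O:\ |x_k-x_N|\le1/i\text{ for all }k\ge N\},\qquad N\ge 1,$$
cover $\mathcal O$. By Baire's theorem, the union of their interiors is dense in $\mathcal O$. A second application gives a pair $(f,x_0)$ that lies in this union for every $i$, and for which the zeros of $f'$ are simple and interior to $I$.

Translate the limit to $0$. In divided difference notation,
$$w(x_k)=-w[x_{k-1},x_k]\,(x_{k+1}-x_k).$$
If $f'(0)\ne0$, this would force $f(0)=0$. Hence $u=-f'/f$ has a simple zero at $0$. Near $0$ the iteration is $x_{k+1}=S(x_{k-1},x_k)$, where
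$$S(x,y)=\frac{yu(y)-xu(x)}{u(y)-u(x)}=x+y+O(x^2+y^2).$$
As a quotient of divided differences, $S$ extends to a $C^1$ function near $(0,0)$.

Choose $J=[-2/i,2/i]\subset I$ so small that $f$ and $u'$ do not vanish on $J$ and both partial derivatives of $S$ exceed $2/3$ on $J^2$. Then

(∗) of two infinite orbits of $S$ in $J$, one cannot exceed the other at two consecutive indices.

Otherwise their difference would grow geometrically. Property (∗) also holds for all sufficiently small perturbations of $f$.

Choose $N$ with $(f,x_0)$ in the interior of $E_{i,N}$. The iterates are nonzero and lie in $J$ from index $N$ on. Comparison with the zero orbit shows that their signs then alternate. For $x,y\in J$ of opposite signs,
$$S(x,y)=\frac{|u(x)|x+|u(y)|y}{|u(x)|+|u(y)|}, \tag{2}$$
so each new iterate lies strictly between the preceding two. Thus there is $k>N$ such that $x_k>0$ and a neighborhood of $x_k$ contains no other iterate.

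Perturb $f$ slightly within that neighborhood so as to increase $|u(x_k)|$, and mark perturbed quantities by tildes. The iterates through index $k$ are unchanged. By (2), $\tilde x_{k+1}>x_{k+1}$ and
$$\tilde x_{k+2}=\tilde S(x_k,\tilde x_{k+1})>\tilde S(x_k,x_{k+1})>x_{k+2}.$$
The perturbed pair belongs to $E_{i,N}$, so $(\tilde x_j)_{j>k}$ stays in $J$. Both it and $(x_j)_{j>k}$ are orbits of $\tilde S$, contrary to (∗). ∎

## 2. False limits in the plane

In this section $m=1$ and $f$ is a planar $C^4$ map. The iterates will cross a curve of singular points back and forth, in a pattern of period four. The large parts of the Newton steps cancel in the optimization, and what remains moves the pattern slowly along the curve.

Put $\hat w=-\operatorname{adj}(f')f$, so that $w=\hat w/\det f'$. Suppose $\det f'(\bar x)=0$ and $\hat w(\bar x)\ne0$; in particular $f(\bar x)\ne0$. Take orthonormal coordinates $x=(s,y)$ centered at $\bar x$, with the positive $y$-axis along $\hat w(\bar x)$. Near $\bar x$,
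$$w=\frac{(\eta,1)}{\tau},\qquad \eta=\frac{\hat w_1}{\hat w_2},\qquad \tau=\frac{\det f'}{\hat w_2},$$
where $\eta$ and $\tau$ are $C^3$ and vanish at $\bar x$.

**Assumption 1.** At $\bar x$ one has $\det f'=0$ and $\hat w\ne0$, and in the coordinates above
$$\tau=a(s+dy)+O(\|x\|^2),\qquad \eta=by+Ks^2+Lsy+L'y^2+O(\|x\|^3),$$
where $a\ne0$, $b\ne0$ and $e:=(L-2Kd-b^2)/a\ne0$.

Note that $\eta$ has no linear term in $s$. The behavior of the iteration is governed by the number
$$A=1+K/a .$$
An example is the cubic map
$$f_0(s,y)=\bigl(1-sy,\ \ s-\tfrac12y^2+\tfrac17s^2y\bigr). \tag{3}$$
Here $\det f_0'=s+y^2+\frac17s^2y$, $\hat w_1=y-\frac87s^2-\frac12sy^2$ and $\hat w_2=1+O(\|x\|^2)$. Assumption 1 holds at the origin with $a=b=1$, $d=L=0$, $e=-1$ and $A=-\frac17$.

**Lemma 3** (Persistence). *If a map satisfies Assumption 1 at a point, then every map $f$ sufficiently $C^4$-close to it near that point satisfies Assumption 1 at a nearby point $\bar x(f)$. The point, the axes and the constants depend continuously on $f$.*

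**Proof.** In any orthonormal coordinates with $\hat w_2>0$,
$$\operatorname{div}\frac{\hat w}{\|\hat w\|}=\frac{\eta_s-\eta\eta_y}{(1+\eta^2)^{3/2}}.$$
The equalities in Assumption 1 therefore say exactly that $\det f'$ and this divergence vanish at $\bar x$. For the given map, the linear parts of $\tau$ and of the divergence are $a(s+dy)$ and $2Ks+(L-b^2)y$. Their determinant is $a^2e\ne0$, so the common zero persists and moves continuously. The other conditions are open. ∎

### 2.1. The reduced iteration

Put $t=s+dy$. A pair of consecutive iterates $(x^-,x)$ with $y\ne0$ and $t\ne t^-$ is described by the coordinates
$$\varepsilon=ey,\qquad z_1=\frac{t^-}{\varepsilon},\qquad z_2=\frac t\varepsilon,\qquad z_3=\frac b{a\varepsilon}\Bigl(\frac{y-y^-}{t-t^-}+by\Bigr).$$
Conversely, each $(\varepsilon,z)$ with $\varepsilon\ne0$ and $z_1\ne z_2$ determines a pair, through
$$y-y^-=(t-t^-)\Bigl(\frac ab\,\varepsilon z_3-by\Bigr). \tag{4}$$
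Define
$$\Phi_A(z)=\Bigl(z_2,\ T,\ \frac{z_1z_3}{T-z_2}\Bigr),\qquad T=A(z_1+z_2)+1+z_3,$$
$$\varphi(z)=(z_2-z_1)\Bigl(\frac{ae}{b}z_3-b\Bigr).$$

**Lemma 4** (One step near $\bar x$). *Let Assumption 1 hold, and let $z$ range over a compact set on which $z_1z_2(z_2-z_1)(T-z_2)\ne0$. For small $\varepsilon\neq0$, the next iterate $x^+$ is well defined, and the pair $(x,x^+)$ has coordinates*
$$z^+=\Phi_A(z)+O(\varepsilon),\qquad \varepsilon^+=\varepsilon+\varepsilon^2\varphi(\Phi_A(z))+O(\varepsilon^3).$$
*The coefficient is $\gamma=-z_1/(z_2-z_1)+O(\varepsilon)$. These estimates are uniform over a $C^4$-neighborhood of $f$.*

**Proof.** Let $\Delta$ denote the value at $x$ minus the value at $x^-$. Both points are $O(\varepsilon)$, the quantities $t,t^-,\Delta t$ have exact order $\varepsilon$, and $\Delta y=O(\varepsilon^2)$. At both points, $\tau$ equals $a$ times the $t$-coordinate up to $O(\varepsilon^2)$. Hence $\tau,\tau^-$ and $\Delta\tau$ are nonzero, and the two Newton steps exist and are distinct.

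Expansion about the midpoint, followed by (4), gives
$$\begin{aligned}\Delta\eta&=\bigl[K(t+t^-)+(L-2Kd)y\bigr]\Delta t+b\,\Delta y+O(\varepsilon^3)\\&=a\varepsilon\bigl[(A-1)(z_1+z_2)+1+z_3\bigr]\Delta t+O(\varepsilon^3).\end{aligned}$$
Set $p=\Delta\eta/\Delta\tau$ and $q=\eta-p\tau$, which has the same value at both points. Then
$$p=\varepsilon(T-z_1-z_2)+O(\varepsilon^2),\qquad q=by+O(\varepsilon^2).$$
Both Newton steps lie on the line $W_1=p+qW_2$. The point of that line nearest the origin is
$$\bar w=\frac{p\,(1,-q)}{1+q^2}=(p,\,-bpy)+O(\varepsilon^3).$$
Its second component gives $(1-\gamma)/\tau+\gamma/\tau^-=O(\varepsilon^2)$, which proves the formula for $\gamma$. By (1) and (4),
$$t^+-t=\varepsilon z_1+p+O(\varepsilon^2)=\varepsilon(T-z_2)+O(\varepsilon^2),$$
$$\begin{aligned}y^+-y&=\varepsilon z_1\Bigl(\frac ab\varepsilon z_3-by\Bigr)-bpy+O(\varepsilon^3)\\&=\frac ab\,\varepsilon^2z_1z_3-by\,(t^+-t)+O(\varepsilon^3).\end{aligned}$$
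Thus $\varepsilon^+=\varepsilon+O(\varepsilon^2)$ and $z^+=\Phi_A(z)+O(\varepsilon)$. Finally, (4) for the new pair reads $\varepsilon^+-\varepsilon=(\varepsilon^+)^2\varphi(z^+)$.

The constants involve $f$ only through $C^3$ bounds on $\eta,\tau$ and the numbers in Assumption 1. Uniformity follows from Lemma 3. ∎

The next lemma supplies the pattern of period four. The cycle is given exactly, and decimals are used only to check strict inequalities.

**Lemma 5** (An attracting cycle). *There is an open interval $\mathcal A\ni-\frac17$ such that, for $A\in\mathcal A$, the map $\Phi_A$ has a cycle of period four whose multipliers all have modulus less than one. On this cycle $z_1z_2(z_2-z_1)(T-z_2)\ne0$, and the sum of $z_3(z_2-z_1)$ over the cycle is nonzero.*

**Proof.** By the implicit function theorem it suffices to treat $A=-\frac17$. Let $(t_j)$ have period four, let $E\ne0$, and put
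$$\delta_j=t_{j+1}+\tfrac17(t_j+t_{j-1})-E,\qquad F_j=\delta_{j+1}(t_{j+1}-t_j)-\delta_jt_{j-1}.$$
If all $F_j$ vanish and consecutive $t_j$ differ, the points $(t_{j-1},t_j,\delta_j)/E$ form a cycle of $\Phi_A$.

Write $t_j=\mu+(-1)^j\nu+\operatorname{Re}(i^{-j}Z)$, with $\mu,\nu$ real and $Z$ complex, and take $E=\frac97\mu-1$. With $\Lambda=(6\mu-14)+(\mu+7)i$, expansion gives
$$\begin{aligned}14F_j={}&\bigl[13|Z|^2-14\mu-42\nu^2\bigr]+(-1)^j\bigl[14\nu(\mu-1)-\operatorname{Im}((6+i)Z^2)\bigr]\\&+2\operatorname{Re}\Bigl(i^{1-j}\bigl[\Lambda Z-(-4+6i)\nu\bar Z\bigr]\Bigr).\end{aligned}$$
Choose
$$\mu=\frac{558-\sqrt{335969}}{37},\qquad \nu=\sqrt{\frac{37\mu+35}2},\qquad \rho=\frac{7(113\mu+105)}{13},$$
$$Z^2=\frac{\rho\,(-4+6i)\bar\Lambda}{52\nu},\qquad \operatorname{Re}Z>0 .$$
Then $37\mu^2=1116\mu+665$, and so $|\Lambda|^2=962\mu+910=52\nu^2$. It follows that $|Z|^2=\rho>0$ and that the first and third brackets vanish. The second bracket, multiplied by $26\nu$, is
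$$182(37\mu+35)(\mu-1)-\rho\,(111\mu-119)=\tfrac7{13}\bigl(665+1116\mu-37\mu^2\bigr)=0.$$
Hence all $F_j$ vanish.

The derivative $J_j$ of $\Phi_A$ at the $j$th point has rows $(0,1,0)$, $(-\frac17,-\frac17,1)$ and
$$r_j=\frac{\bigl(\delta_j+\frac17\delta_{j+1},\ \ \frac87\delta_{j+1},\ \ t_{j-1}-\delta_{j+1}\bigr)}{t_{j+1}-t_j}.$$
In what follows, each decimal is within one unit in its last place of the exact value. One has $\mu\approx-0.584549$, $\nu\approx2.585698$, $Z\approx4.352977-1.422135i$ and $E\approx-1.751564$, and:

| $j$ | $t_j$ | $\delta_j$ | $r_j$ | $\det J_j$ |
|---|---|---|---|---|
| 0 | 6.3541 | −2.1828 | (0.2040, 0.0364, 0.1279) | 0.222 |
| 1 | −4.5924 | −0.3486 | (−0.2186, −0.5043, 3.2772) | 0.250 |
| 2 | −2.3518 | −0.9886 | (0.1420, 14.2356, −20.0630) | −2.724 |
| 3 | −1.7481 | 7.5200 | (0.8896, −0.3079, −0.0209) | 0.887 |

The $t_j$ are distinct and nonzero, and $\sum_j\delta_j(t_j-t_{j-1})\approx-11.54$. Moreover,
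$$J_0J_3J_2J_1\approx\begin{pmatrix}2.401&8.335&-52.105\\-0.430&-1.207&7.995\\0.032&0.162&-1.129\end{pmatrix}.$$
Let $X^3-c_1X^2+c_2X-c_3$ be the characteristic polynomial of this product. Allowing for rounding, the displayed entries give $|c_1|<0.1$ and $|c_2|<0.4$, and the last column of the table gives $|c_3|<0.2$. Since $|c_1|+|c_2|+|c_3|<1$, no root has modulus at least one. ∎

**Theorem 6** (Stable false limits). *Let $\Omega$ be a closed disc, and let a map in $C^4(\Omega;\mathbb R^2)$ satisfy Assumption 1 at the center of $\Omega$, with $A\in\mathcal A$. Then the map has a $C^4$-neighborhood $\mathcal V$, and there are nonempty sets $\mathcal T_f\subset\Omega^2$ for $f\in\mathcal V$, with the following properties.*

*(a) The set $\{(f,x^-,x):f\in\mathcal V,\ (x^-,x)\in\mathcal T_f\}$ is open.*

*(b) Continued from any pair of consecutive iterates in $\mathcal T_f$, Newton–Anderson(1) is well defined, stays in $\Omega$, has bounded coefficients, and converges to the false limit $\bar x(f)$.*

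*(c) The sequence $k\|x_k-\bar x(f)\|$ has a finite positive limit along each residue class modulo four.*

**Proof.** Take a point of the cycle in Lemma 5. In a suitable norm, $\Phi_A^4$ is a contraction of a small closed ball $B$ about that point into the interior of $B$. Put
$$D(z)=\sum_{i=1}^4\varphi(\Phi_A^i(z)).$$
On the cycle $\sum(z_2-z_1)=0$, so $D=(ae/b)\sum z_3(z_2-z_1)\ne0$ there. Shrink $B$ so that $D$ has one sign on $B$ and Lemma 4 applies near $B$ and its first three images. All of this persists, with the same $B$, for $f$ in a small neighborhood $\mathcal V$.

By Lemma 4, four steps send $(\varepsilon,z)$, with $z\in B$, to $(\varepsilon',z')$, where
$$z'=\Phi_A^4(z)+O(\varepsilon),\qquad \frac1{\varepsilon'}=\frac1\varepsilon-D(z)+O(\varepsilon). \tag{5}$$
Let $\mathcal T_f$ consist of the pairs with $z\in\operatorname{int}B$, $|\varepsilon|<\varepsilon_0$ and $\varepsilon D(z)<0$, where $\varepsilon_0$ is small and independent of $f$. The coordinates depend continuously on $(f,x^-,x)$, which gives (a).

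By (5), four steps map $\mathcal T_f$ into itself and increase $1/|\varepsilon|$ by at least a fixed positive amount. Thus $\varepsilon_k\to0$, and (b) follows. The first relation in (5) is then a contraction with a vanishing perturbation, so every fourth $z$ converges to the fixed point $z^f$ of $\Phi_A^4$ in $B$. The second gives $k\varepsilon_k\to-4/D(z^f)$. Since $y=\varepsilon/e$ and $t=\varepsilon z_2$, part (c) follows. ∎

### 2.2. Discussion

Along these runs $\|w(x_k)\|$ grows like $k$, while $\|\bar w_k\|=O(1/k)$. The optimization gain $\|\bar w_k\|/\|w(x_k)\|$, whose smallness indicates successful acceleration in the local theory [4], is therefore $O(k^{-2})$. A stopping test based on $\|\bar w_k\|$ or $\|x_{k+1}-x_k\|$ is eventually met at every tolerance, although the residual stays bounded away from zero.

## 3. Domain of convergence

Theorem 6 starts from a pair of iterates, whereas Algorithm 2 prescribes $x_1=x_0+w(x_0)$. The next theorem uses this standard initialization. Let $\mathbb D$ be the closed unit disc.

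**Theorem 7** (Loss of the domain of convergence). *For each $r\in(0,1)$ there is a nonempty open set $\mathcal U\subset C^4(\mathbb D;\mathbb R^2)$ with the following properties. Each $f\in\mathcal U$ has exactly one zero $x^*$ in $\mathbb D$, and $f'(x^*)$ is invertible. There is also a point $\bar x\ne x^*$ such that, for every $x_0$ with $r\le\|x_0\|\le1$:*

*(a) Newton's method stays in $\mathbb D$ and converges quadratically to $x^*$.*

*(b) Newton–Anderson(1) is well defined, stays in $\mathbb D$, has bounded coefficients, and converges to $\bar x$, with $\|x_k-\bar x\|$ of exact order $1/k$.*

*The set $\mathcal U$ contains polynomial maps.*

**Proof.** Apply Theorem 6 to the cubic (3) with $\Omega=\mathbb D$, on which it has no zero. Take $(p_0,p_1)\in\mathcal T_{f_0}$ with $|\varepsilon|$ small, and put $W=w(p_0)$ and $\Delta=p_1-p_0$. As $\varepsilon\to0$, the vector $W$ becomes long and nearly vertical, and $\Delta\neq 0$ becomes short and nearly horizontal. Define
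$$\lambda=\frac{\|W-2\Delta\|}{\|W\|},\qquad v=\frac{W-2\Delta}{\lambda}.$$
Then $\lambda$ is close to $1$ and $\|v\|=\|W\|$. Also $v\ne W$, because $\Delta$ is not parallel to $W$. The points
$$x^*=p_0-\lambda v,\qquad c_1=p_0-(1+\lambda)v,\qquad c_0=c_1-(1+1/\lambda)v$$
are distinct and lie outside $\mathbb D$.

There is a smooth $F:\mathbb R^2\to\mathbb R^2$, vanishing only at $x^*$, with
$$F(x)=\begin{cases}f_0(x)&\text{near }\mathbb D,\\ x-c_1&\text{near }c_0,\\ x-x^*&\text{near }c_1\text{ and near }x^*,\\ x-c_0&\text{for large }\|x\|.\end{cases}$$
To construct it, identify $\mathbb R^2$ with $\mathbb C$ and seek $F(x)=(x-x^*)\exp\psi(x)$. On each of the four discs, the prescribed quotient $F(x)/(x-x^*)$ has no zero and so has a smooth logarithm. For large $\|x\|$ it is close to $1$ and again has one. A partition of unity joins these logarithms into $\psi$.

For $F$, the Newton steps at $c_0$ and $c_1$ are $(1+1/\lambda)v$ and $v$. From the pair $(c_0,c_1)$ the coefficient is therefore $-\lambda$, and the next iterate is
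$$(1+\lambda)x^*-\lambda c_1=p_0 .$$
The steps $v$ and $W$ at $c_1$ and $p_0$ are distinct and have equal length. The next coefficient is thus $\frac12$, and the next iterate is
$$\tfrac12(p_0+W)+\tfrac12x^*=p_0+\Delta=p_1 .$$

Now let $\|x_0\|$ be large. Newton's method produces $c_0,c_1,x^*$. Newton–Anderson(1) produces $x_1=c_0$ and $x_2=(1-\gamma_1)c_1+\gamma_1c_0$, with $\gamma_1=O(1/\|x_0\|)$. Hence $(x_3,x_4)\to(p_0,p_1)$ as $\|x_0\|\to\infty$. Fix $R$ so large that these descriptions apply and $(x_3,x_4)\in\mathcal T_{f_0}$ whenever $\|x_0\|\ge R$. Enlarge $R$ so that the open disc of radius $R$ contains $\mathbb D$, $c_0,c_1,x^*$ and all such $x_2$.

The annulus $R\le\|x_0\|\le R/r$ is compact. By Theorem 6(a), the inclusion $(x_3,x_4)\in\mathcal T_f$ holds throughout it for every $f$ sufficiently $C^4$-close to $F$ on $\|x\|\le R/r$. Such an $f$ has exactly one zero in this disc, the zero is nondegenerate, and the third Newton iterate lies in its ball of quadratic convergence. Theorem 6 gives (b), and a dilation reduces the disc to $\mathbb D$. The last assertion holds because polynomials are dense in $C^4(\mathbb D;\mathbb R^2)$. ∎

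For these problems, Newton's method reaches $x^*$ from at least the fraction $1-r^2$ of the disc, and Newton–Anderson(1) reaches it from at most the fraction $r^2$.

## 4. Greater depths and the cosine safeguard

The cycle of Lemma 5 contains consecutive points on the same side of the singular curve. Their Newton steps are nearly parallel, so the safeguard of [1] would interrupt it. This section gives examples, at every depth, in which no such steps occur. Its notation is independent of Sections 2 and 3.

### 4.1. The problems

Fix $m\ge1$ and put $p=3m+2$. Let $v_0,\dots,v_m\in\mathbb R^m$ be the unit vertices of a regular simplex centered at the origin, placed so that no coordinate of any vertex vanishes. Thus $\sum v_j=0$, and $(v_i,v_j)=-1/m$ for $i\ne j$. Put $\kappa_0=1$ and $\kappa_1=\dots=\kappa_m=0$. The indices of $v_j$ and $\kappa_j$ are read modulo $m+1$.

For $0<\lambda\le1$ and $0\le i\le m$, define
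$$a_i=\frac{\lambda^{pi}}{\sum_{l=0}^m\lambda^{pl}},\qquad b_i=\frac{\lambda^{(p+1)i}}{\sum_{l=0}^m\lambda^{(p+1)l}}.$$
For an integer $q>p$, put $c=1-1/q$. By the intermediate value theorem there is $\lambda\in[c,1)$ with
$$\lambda^{m+1}=c\sum_{i=0}^ma_i\lambda^i. \tag{6}$$

For $0\le k\le m$, let $\hat\alpha^k_0,\dots,\hat\alpha^k_k$ be the minimizing weights for the vectors $\lambda^{-pj}v_j$, $0\le j\le k$, and put $\mu_k=\sum_j\hat\alpha^k_j\lambda^j$. In particular $\hat\alpha^m_j=a_j$. As $q\to\infty$, one has $\lambda\to1$, $a_i,b_i\to1/(m+1)$ and $\hat\alpha_j^k\to1/(k+1)$. Hence $(1-\mu_k)/(1-\lambda)\to k/2$. Fix $q$ so large that
$$(p+1)b_i-pa_i>0,\qquad \hat\alpha_j^k>0,\qquad 1=\mu_0>\mu_1>\dots>\mu_m. \tag{7}$$

Put $\vartheta_k=\sum_{i=0}^mb_i\kappa_{k+i}$. The numbers $\vartheta_0,\dots,\vartheta_m$ are a permutation of the $b_i$, so they are distinct and lie in $(0,1)$. There are polynomials $\pi,\chi_1,\dots,\chi_m$ of degree at most $p$ for which the functions
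$$V=\Bigl(\frac1{\chi_1},\dots,\frac1{\chi_m}\Bigr),\qquad \kappa(\theta)=\theta+\frac{p-q}{q-1}\,\frac{\pi(\theta)}{\pi'(\theta)}$$
satisfy
$$V(\vartheta_j)=v_j,\qquad V'(\vartheta_j)=0,\qquad \kappa(\vartheta_j)=\kappa_j,\qquad \kappa'(\vartheta_j)=0. \tag{8}$$
This follows from Hermite interpolation. For $\pi$, set $\pi'(\vartheta_j)=1$. The third condition then prescribes a nonzero value of $\pi(\vartheta_j)$, and the fourth prescribes $\pi''(\vartheta_j)$.

Write $x=(t,\sigma,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$ and $\theta=\sigma/t$. The map
$$P(x)=\bigl(t^q,\ \ t^p\pi(\theta),\ \ 1-y_1t^p\chi_1(\theta),\ \dots,\ 1-y_mt^p\chi_m(\theta)\bigr)$$
is polynomial, and $P(0,0,y)=(0,0,1,\dots,1)$. From here on, subscripts on $y$ denote iteration indices.

Let $\Theta\subset(0,1)$ be a compact neighborhood of the $\vartheta_j$ on which $\pi'$ and the $\chi_i$ do not vanish. For $t>0$ and $\theta\in\Theta$, define the model step
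$$w^0(x)=\bigl(ct-t,\ \ ct\,\kappa(\theta)-\sigma,\ \ t^{-p}V(\theta)\bigr).$$

### 4.2. Results

**Lemma 8** (The Newton step). *There are an integer $N$ and constants $\Gamma,T_1>0$ with the following property. Let $h$ be $C^1$, and let $x$ satisfy $0<t\le T_1$, $\theta\in\Theta$, $\|y\|\le1$ and $\|h(x)\|+\|h'(x)\|\le1$. Then the Newton step $w$ of $P+t^Nh$ at $x$ exists, and*
$$w-w^0(x)=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^m,\qquad\|\xi\|\le\Gamma t^2,\quad\|\zeta\|\le\Gamma. \tag{9}$$

**Proof.** The matrix $P'$ is lower triangular. The first two Newton equations for $P$ are
$$w_t=-t/q,\qquad (p\pi-\theta\pi')w_t+\pi'w_\sigma=-t\pi .$$
Their solution is the $(t,\sigma)$-part of $w^0$. With $C_i=t^p\chi_i(\theta)$, the remaining components are $1/C_i+O(\|y\|)$, because $\nabla C_i\cdot(w_t,w_\sigma)/C_i$ is bounded. This proves (9) for $h=0$.

The determinant of $P'$ has exact order $t^M$, where $M=q+p-2+mp$. Hence $(P')^{-1}=O(t^{-M})$. Take $N=2M+3$. Adding $t^Nh$ changes $P$ and $P'$ by $O(t^{2M+2})$, and so changes the Newton step by $O(t^2)$. ∎

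Any vector $w$ satisfying (9) is called an *admissible step* at $x$. The *shape* of a full window $x_{k-m},\dots,x_k$, with all $t_j>0$, is the list of the numbers $\log(t_j/t_{k-m})$ and $\theta_j$. The *reference shapes* are the $m+1$ shapes of the sequence $(t_j,\theta_j)=(\lambda^j,\vartheta_j)$.

**Lemma 9** (An attracting set of windows). *There are an open neighborhood $\mathcal B$ of the reference shapes and constants $\bar\lambda\in(0,1)$ and $\underline\alpha,C,T_2>0$ with the following properties. Shapes in $\mathcal B$ have $\theta_j\in\operatorname{int}\Theta$ and $t_{j+1}<\bar\lambda t_j$. Suppose a window has shape in $\mathcal B$ and $t_{k-m}<T_2$, and the update of Algorithm 2 is performed with any admissible steps. Then:*

*(a) The steps are affinely independent, their pairwise inner products are negative, and all weights are at least $\underline\alpha$.*

*(b) The next window has shape in $\mathcal B$, and $\|y_{k+1}-\sum_j\alpha_jy_j\|\le Ct_k$.*

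*If all later steps are admissible, the iterates converge R-linearly to a point $(0,0,\bar y)$.*

**Proof.** Consider first the reduced update
$$t_{k+1}=c\sum_j\alpha_jt_j,\qquad \theta_{k+1}=\frac{\sum_j\alpha_jt_j\kappa(\theta_j)}{\sum_j\alpha_jt_j},$$
where the $\alpha_j$ are the barycentric coordinates of the origin with respect to the vectors $t_j^{-p}V(\theta_j)$. This defines a smooth map on shapes near the reference shapes. At those shapes the weights are $a_0,\dots,a_m$. By (6) and (8), the reference shapes form a cycle.

Because $V'(\vartheta_j)=0$ and $\kappa'(\vartheta_j)=0$, variations of the $\theta_j$ do not affect the new point to first order. The variations $u_j$ of $\log t_j$ satisfy
$$u_{k+1}=\sum_{i=0}^m\bigl((p+1)b_i-pa_i\bigr)u_{k-m+i}.$$
The coefficients are positive by (7) and sum to one. The companion matrix is therefore stochastic and primitive, and the differences of the $u_j$ within a window decay geometrically. The variation of $\theta_{k+1}$ is a linear combination of these differences. Thus the cycle is attracting. It has an arbitrarily small open neighborhood $\mathcal B$ whose closure is mapped into $\mathcal B$.

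Admissible steps satisfy
$$t_k^p\,w_j=\bigl(0,\ 0,\ (t_k/t_j)^pV(\theta_j)\bigr)+O(t_k).$$
For small $\mathcal B$ and $T_2$, this gives (a) and shows that the weights differ from the reduced weights by $O(t_k)$. The $(t,\sigma)$-part of $x_j+w_j$ is $ct_j(1,\kappa(\theta_j))+O(t_k^2)$. The next shape is therefore within $O(t_k)$ of its reduced value, and lies in $\mathcal B$.

The origin lies in the convex hull of the $y$-parts of the steps, and their other components are $O(t_k)$. Some convex combination of the steps is thus $O(t_k)$. By minimality $\|\bar w_k\|\le Ct_k$, which completes (b).

If all later steps are admissible, $t_k$ and $\sigma_k$ decay geometrically. Let $d_k$ be the diameter of $\{y_{k-m},\dots,y_k\}$. Up to $O(t_k)$, each of $y_{k+1},\dots,y_{k+m+1}$ is a convex combination of these points in which $y_k$ has weight at least $\underline\alpha$. Hence
$$d_{k+m+1}\le(1-\underline\alpha)d_k+O(t_k).$$
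So $d_k$ decays geometrically. Since $\|y_{k+1}-y_k\|\le d_{k+1}$, the sequence $y_k$ converges R-linearly. ∎

It remains to lead a run with the standard initialization into this set of windows.

**Theorem 10** (False limits at every depth). *For every $m\ge1$ there are a polynomial map $f:\mathbb R^{m+2}\to\mathbb R^{m+2}$ and a nonempty open set of initial iterates from each of which:*

*(a) Newton's method converges quadratically to a nondegenerate zero of $f$.*

*(b) Newton–Anderson($m$) is well defined and converges R-linearly to a false limit.*

*(c) The weights of Newton–Anderson($m$) are bounded below by a positive constant, and any two Newton steps in the same window have negative direction cosine.*

**Proof.** A reference run is built first, by applying the update of Algorithm 2 to prescribed steps $w_j$. Let $\varepsilon>0$ and $x_0=(\varepsilon,\varepsilon,0)$. For $j\le m$, choose $w_j$ so that its $y$-part is $(\varepsilon\lambda^j)^{-p}v_j$ and the $(t,\sigma)$-part of $x_j+w_j$ is $c\varepsilon\lambda^j(1,\kappa_j)$. For $j>m$, take $w_j=w^0(x_j)$.

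As $\varepsilon\to0$, induction on the index gives the following limits.

- For $j\le2m+1$, $\varepsilon^pw_j\to(0,0,\lambda^{-pj}v_j)$.
- For $k\le m$, the weights at step $k$ tend to $\hat\alpha^k$, and $t_{k+1}/\varepsilon\to c\mu_k$.
- For $m<k\le2m+1$, $(t_k/\varepsilon,\theta_k)\to(\lambda^k,\vartheta_k)$, and the weights tend to $a_0,\dots,a_m$.

Fix $\varepsilon$ small. Lemma 9 then applies from the window $x_{m+1},\dots,x_{2m+1}$ on. By that lemma and (7), the whole run has affinely independent steps in each window and satisfies (c). Its $t_k$ decrease strictly to zero, and all its $\sigma_k$ are positive. The steps do not depend on $y$, so after a translation of the run, $y_k\to0$.

Put $x^*=x_1+w_1$. This point has $t=c\varepsilon\lambda$ and $\sigma=0$, so it is not an iterate. Choose a large $K>2m+1$ and a number $t^*\in(t_K,t_{K-1})$ such that
$$t^*<\min\{T_1,c\varepsilon\lambda\},\qquad \frac{Ct^*}{1-\bar\lambda}<\frac12,\qquad \|y_j\|<\frac12\quad(K-m\le j\le K). \tag{10}$$

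The points $x_0,\dots,x_{K-1},x^*$ are distinct and have $t>t^*$. There is therefore a smooth $h_0$, vanishing for $t\le t^*$, such that $P+t^Nh_0$ equals $x-(x_j+w_j)$ near $x_j$ for $j<K$, and equals $x-x^*$ near $x^*$. For this map, Newton's method produces $x_0,x_1,x^*$, and Algorithm 2 follows the reference run through $x_K$.

Take a closed ball whose interior contains these points and the set
$$Q=\{0\le\sigma\le t\le t^*,\ \|y\|\le1\}.$$
Let $h$ be a polynomial map sufficiently $C^2$-close to $h_0$ on this ball, and put $f=P+t^Nh$. In particular $\|h\|+\|h'\|\le1$ on $Q$. Consider any initial iterate sufficiently close to $x_0$. Part (a) follows from continuity and the local convergence of Newton's method.

For Algorithm 2, the iterates through index $K$ and the steps through index $K-1$ are close to their reference values. Thus (c) holds up to that point, and the window ending at $K$ has shape in $\mathcal B$, with $t_{K-m}<T_2$, $t_K<t^*$ and $\|y_j\|<\frac12$. The steps at indices $K-m,\dots,K-1$ are admissible.

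From index $K$ on, argue by induction. While the iterates lie in $Q$, their Newton steps are admissible by Lemma 8. Lemma 9 and (10) then show that the next iterate has $t<t^*$, $\theta\in\Theta$ and
$$\|y\|<\tfrac12+C\sum_{l\ge0}\bar\lambda^{\,l}t^*<1,$$
so it also lies in $Q$. Lemma 9 now gives (c) for all steps, and R-linear convergence to a point $(0,0,\bar y)$. At that point $f=(0,0,1,\dots,1)\ne0$. ∎

### 4.3. Discussion

In Theorem 10, a safeguard that acts when a direction cosine exceeds a nonnegative threshold is never activated. For $m=1$, consecutive steps become anti-parallel and $0<\gamma_k<1$ throughout. Requiring nonnegative weights, as in the method analyzed by Chen and Kelley [15], also leaves the iterates unchanged. In contrast, Lemma 1(c) shows that the $\gamma$-safeguard of [4], which was designed for local convergence at singular solutions, excludes false limits at depth one for every $C^1$ map.

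## 5. Conclusion

Without an invertibility hypothesis on the Jacobian, the limit of a Newton–Anderson sequence need not solve the equation. At depth one in the plane, this happens on an open set of problems, and it can cost all but an arbitrarily small part of the domain of convergence within a disc. For scalar equations it cannot happen on an open set of problems and initial iterates. For specially constructed polynomial systems it happens at every depth, despite positive weights and negative direction cosines. Whether false convergence can be stable under perturbation at depths greater than one, or in dimensions greater than two, is not settled here.
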